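# Entropy and entropy production classify Gibbs measures up to time-symmetric finitary coding

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Gibbs measures with Hölder potentials on mixing subshifts of finite type, the subshifts being invariant under time reversal. We prove that two such measures are isomorphic by a finitary code commuting with time reversal if and only if they have the same entropy and the same mean entropy production. One can be mapped onto the other by such a code if and only if neither quantity increases. Consequently, up to a constant factor, entropy production is the only additive quantity on this class which vanishes for a fair coin and cannot be increased by these codes. No moment condition is imposed on the coding radius, and the classification fails if a moment of order 1/2 is required.

Keywords: entropy production, Gibbs measures, time reversal, finitary isomorphism, non-equilibrium processes

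## 1. Introduction

In the Gibbsian approach to non-equilibrium steady states [13], the mean entropy production of a process is its relative entropy density with respect to the time-reversed process. It vanishes exactly for reversible processes, and its value is commonly read as a degree of irreversibility.

This number can be measured on one trajectory. Chazottes and Redig [3] recovered it by comparing the return time of a block with the hitting time of the reversed block. Maldonado [14] gave non-asymptotic fluctuation bounds for their estimators, and consistency was extended beyond Gibbs measures in [5]. These works lead to a more basic question. Irreversibility could be quantified in many ways, for instance by currents, by Rényi divergences or by the fluctuations of the entropy production. What distinguishes the mean entropy production, and what does one know about a source after measuring it?

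For entropy, the corresponding question is answered by the isomorphism theorems. Ornstein [17] proved that entropy classifies Bernoulli shifts. Keane and Smorodinsky [9, 10] proved, for Bernoulli shifts and mixing Markov chains, that the isomorphism can be chosen *finitary*: each output symbol is computed from a finite, random portion of the input. There are extensions to countable-state chains [22, 24] and to Bernoulli shifts over countably infinite groups [23], while other parts of Ornstein's theory have no finitary version [6]. These theorems do not detect irreversibility, since they identify an irreversible Markov chain with a reversible Bernoulli shift.

We require the code to commute with time reversal, so that it has no arrow of time of its own. For one-dimensional Gibbs measures with Hölder potentials, we prove that *entropy and mean entropy production are then a complete set of invariants* (theorem 4.1). We also prove a second law with its converse: one source can be coded into another exactly when neither quantity increases (theorem 4.2). Thus, in the setting of [14], the growth rates of the return time and of the reversed hitting time determine the source up to recoding. We deduce an axiomatic characterization of entropy production, and we show that every such source is a recoded random walk on a ring.

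That coarse graining lowers entropy production is familiar [21], and the necessity of our conditions is not hard. The work lies in constructing the code. An irreversible measure is singular with respect to its reversal, but every finite block occurs under both. The same finite rules must therefore produce exactly the right law in both directions of time. We alternate between the two sources, as in [9, 16]. In place of a marriage lemma and of matched marker processes, we use an increasing sequence of exact Gibbsian joinings between factors of the two sources. Each step spends at most about half of the remaining entropy and entropy production.

Section 2 contains the set-up and a decoupling bound for conditioned Gibbs measures. In section 3 we define the codes and prove that they cannot increase entropy production. The classification is stated and proved in section 4.

## 2. Setting and generalities

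### 2.1. Gibbs measures

Let $X\subset A^{\mathbb Z}$ be a topologically mixing subshift of finite type (SFT) over a finite alphabet, with more than one point, and let $\sigma$ be the shift. A *word* is a finite block occurring in $X$. We write $|a|$ for the length of a word, $[a]$ for its cylinder, and $x_\Lambda$ for the restriction of $x$ to an interval $\Lambda$. The notation $F\asymp G$ means that $F/G$ is bounded above and below by positive constants independent of the words involved. We write $F=e^{\pm\Delta}G$ for $e^{-\Delta}G\le F\le e^{\Delta}G$.

A sequence is *rapid* if it is $O(r^{-k})$ for every $k$. The $r$th variation of $\varphi:X\to\mathbb R$ is the supremum of $|\varphi(x)-\varphi(x')|$ over points agreeing on $[-r,r]$. Throughout, potentials have rapid variations. This includes all Hölder potentials.

We use the following standard facts [2, 25]. After the pressure is subtracted from $\varphi$, there is a unique invariant probability measure $\mu$, the *Gibbs measure*, such that

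$$\mu[x_\Lambda]\asymp\exp\sum_{t\in\Lambda}\varphi(\sigma^tx).\tag{1}$$

It is ergodic and is the unique equilibrium state of $\varphi$. For some $C>0$ and all words $ab$,

$$\mu[ab]\asymp\mu[a]\mu[b],\qquad e^{-C|a|}\le\mu[a]\le Ce^{-|a|/C}.\tag{2}$$

Moreover, $\log\mu(x_0\mid x_1x_2\cdots)$ has rapid variations. Hence $G(a)=\mu[a]$ satisfies

$$\left|\log\frac{G(abc)\,G(b)}{G(ab)\,G(bc)}\right|\le\epsilon_{|b|}\tag{3}$$

for all words $abc$ with $|b|$ large enough, where $(\epsilon_r)$ is rapid and non-increasing.

We shall also use *labelled* words and points, which carry a number in $[0,1]$ at each site. In defining variations we then require the labels to agree too. A *weight* is a positive measurable function $G$ of words, labelled or not, which satisfies (3) and whose logarithm is bounded on the words of each length.

**Lemma 2.1.** *For every weight $G$ there is a bounded measurable $\chi$ with rapid variations such that $G(x_\Lambda)\asymp\exp\sum_{t\in\Lambda}\chi(\sigma^tx)$. Conversely, every such $\chi$ is related in this way to some weight.*

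**Proof.** By (3), $\log\big(G(x_0^r)/G(x_1^r)\big)$ converges to a limit $\chi(x)$, with error at most $\epsilon_r$. Telescoping gives the first claim.

For the converse, extend each word to a point. On each side use a continuation that has zero labels and depends only on a fixed number of outermost letters. Let $\log G$ be the sum of $\chi$ over the sites of the word. Split the four sums in (3) at the midpoint of $b$. They cancel in pairs, up to the sum of the variations of order at least $|b|/2-1$. □

In particular $G(ab)\asymp G(a)G(b)$. An unlabelled weight satisfies $G(a)\asymp e^{P|a|}\mu[a]$ for some real $P$ and some Gibbs measure $\mu$. An invariant measure whose cylinder probabilities form a weight is therefore Gibbs.

### 2.2. Entropy production

Let $a\mapsto\bar a$ be an involution of $A$. It may be the identity, as in [3, 14], or for instance the complementation of DNA bases. Time reversal is $(\theta x)_t=\overline{x_{-t}}$, and on words $\theta(a_1\cdots a_n)=\bar a_n\cdots\bar a_1$.

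A *source* is a mixing SFT $X$ as above with $\theta X=X$, together with a Gibbs measure $\mu$. We denote it simply by $X$. The reversed measure $\mu^r=\theta_*\mu$ is Gibbs for $\varphi\circ\theta$. The entropy production up to time $n$ is

$$\dot{\mathbf S}^X_n(x)=\log\frac{\mu[x_1^n]}{\mu^r[x_1^n]}=\sum_{t=1}^n(\varphi-\varphi\circ\theta)(\sigma^tx)+O(1).\tag{4}$$

The entropy is $h(X)=-\int\varphi\,d\mu>0$, and the mean entropy production is $\mathscr H(X)=\int(\varphi-\varphi\circ\theta)\,d\mu$. Almost surely and in $L^1(\mu)$,

$$-\frac1n\log\mu[x_1^n]\to h(X),\qquad-\frac1n\log\mu^r[x_1^n]\to h(X)+\mathscr H(X).\tag{5}$$

The second limit is Gaspard's time-reversed entropy [7]. Both $h$ and $\mathscr H$ are additive under products. By uniqueness of equilibrium states, $\mathscr H(X)\ge0$, with equality exactly when $X$ is *reversible*, that is, when $\mu=\mu^r$.

### 2.3. Decoupling bounds

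A *factor map* $\pi:Z\to U$ between subshifts is a continuous surjection commuting with $\sigma$. Between sources, it must also commute with $\theta$ and carry one measure to the other.

We call $\pi$ *splicing* if there is an $L$ with the following property. Whenever $\pi z=\pi z'$ on $[-L,L]$, there is $z''\in Z$ such that

- $z''=z$ on $(-\infty,-L)$ and $z''=z'$ on $(L,\infty)$;
- $\pi z''=\pi z$ on $(-\infty,L]$ and $\pi z''=\pi z'$ on $[-L,\infty)$.

This is a form of fibre mixing [26]. The identity of an SFT is splicing, and an SFT is mixing exactly when its map onto a point is splicing. By appending $(\pi z)_t$ to the letter $z_t$, we may always make $\pi$ a one-block map. This preserves splicing, the Gibbs property, $h$ and $\mathscr H$.

**Lemma 2.2.** *The image of a splicing map is an SFT. A composition of splicing maps is splicing.*

**Proof.** If two points of the image agree on $[-L,L]$, then the past of one followed by the future of the other is in the image. This property characterizes SFTs.

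For a composition $\pi_2\pi_1$, first splice $\pi_1z$ and $\pi_1z'$ with respect to $\pi_2$, and lift the result to a point $z^*$. Then, with respect to $\pi_1$, splice $z$ with $z^*$ just left of the modified interval, and splice the result with $z'$ just right of it. □

Let $\pi$ be a one-block splicing map on a mixing SFT, and fix $M\ge2L+1$. A *pattern* on an interval prescribes at each site either the letter $z_t$ or only its image $(\pi z)_t$. We require every subinterval of length $M$ to contain $2L+1$ consecutive sites of the second kind.

Given a weight $G$, set $G=0$ on forbidden blocks. For a pattern $o$, let $G(a,o,c)$ be the sum of $G(abc)$ over the words $b$ compatible with $o$, integrated over the labels of $b$ with Lebesgue measure. We omit $a$ or $c$ when it is empty.

**Lemma 2.3.** *There is a rapid sequence $(\Delta_r)$, depending on $G,\pi,M$, such that for all $a,c$ and all patterns $o$ of length at least $r\ge M$,*

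$$G(a,o,c)\,G(o)=e^{\pm\Delta_r}\,G(a,o)\,G(o,c).$$

The proof uses projective contraction, as in the study of factors of Gibbs measures [4, 20].

**Proof.** By splicing, $G(a,o,c)>0$ exactly when $G(a,o)>0$ and $G(o,c)>0$. Restricting to such words, let $\Delta_r$ be the supremum of

$$\log\frac{G(a,o,c)\,G(a',o,c')}{G(a,o,c')\,G(a',o,c)}$$

over all patterns of length at least $r$. If $|o|=M$, then $G(a,o,c)\asymp G(a)G(c)$. For a longer pattern, apply this to its first $M$ sites and sum over the others. This gives $\Delta_M<\infty$.

If $|o|\ge3r$ with $r$ large, write $o=o_1o_2o_3$ with all three lengths at least $r$. By (3),

$$G(a,o,c)=e^{\pm\epsilon_r}\sum_b\int\frac{G(a,o_1,b)\,G(b,o_3,c)}{G(b)}.$$

Here $b$ runs over the labelled words compatible with $o_2$ for which $G(o_1,b)G(b,o_3)>0$. Both kernels on the right are positive, with logarithmic cross-ratios at most $\Delta_r$. By Birkhoff's contraction theorem [1], their product has logarithmic cross-ratios at most $\Delta_r\tanh(\Delta_r/4)$. Hence

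$$\Delta_{3r}\le\Delta_r\tanh(\Delta_r/4)+4\epsilon_r.$$

The non-increasing sequence $\Delta_r$ must therefore tend to zero. For each $k$ we then have $\Delta_{3r}\le3^{-k-1}\Delta_r+r^{-k}$ for large $r$, so $\Delta_r=O(r^{-k})$. □

We record four consequences. In the last three, $\mu$ is a Gibbs measure on the domain of $\pi$.

**(D1)** Integrating out the labels of a weight gives a weight. To see this, take $\pi$ to be the identity and integrate over the labels of $a$ and $c$.

**(D2)** The measure $\pi_*\mu$ is Gibbs. To see this, sum over the words $a,c$ with prescribed images.

**(D3)** Let $o$ be a pattern on the $r$-neighbourhood of an interval $J$, with $r\ge M$. Let $E$ be an event depending on finitely many sites outside this neighbourhood, with $\mu(o\cap E)>0$. Then

$$\mu(z_J=a\mid o,E)=e^{\pm4\Delta_r}\mu(z_J=a\mid o).$$

Indeed, when $E$ prescribes an adjacent word on each side, apply the lemma on both sides of $J$ and normalize. The general case follows by averaging.

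**(D4)** If $\xi$ prescribes $\pi z$ on the $r$-neighbourhood of $J$, with $r\ge2L+1$, then

$$\mu(z_J=a\mid\xi)\asymp\mu[a]\big/(\pi_*\mu)[\pi a]$$

whenever the left side is positive, uniformly in $J$ and $r$. By (D3) it suffices to take $r=2L+1$, and then (2) applies to both measures.

## 3. Time-symmetric codes

Let $X$ and $Y$ be sources with measures $\mu$ and $\nu$. A *symmetric code* from $X$ to $Y$ is a continuous map $\Phi:X_0\to Y$, defined on a Borel set $X_0\subset X$ of full $\mu$-measure which is invariant under $\sigma$ and $\theta$, such that

$$\Phi\sigma=\sigma\Phi,\qquad\Phi\theta=\theta\Phi,\qquad\Phi_*\mu=\nu.$$

It is a *symmetric isomorphism* if it has an inverse that is a symmetric code.

Continuity on $X_0$ says that the code is finitary. Each $x\in X_0$ has a finite *coding radius* $R(x)$, the least $r$ such that $(\Phi x')_0=(\Phi x)_0$ for all $x'\in X_0$ agreeing with $x$ on $[-r,r]$.

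**Remark 3.1.** Without continuity, any two irreversible sources of equal entropy would be equivalent. They are measurably isomorphic [2, 17]. Since each is singular with respect to its reversal, the isomorphism can be restricted to generic points and then extended by $\Phi\theta=\theta\Phi$.

For a Hölder potential, $(\dot{\mathbf S}_n^X-n\mathscr H(X))/\sqrt n$ converges in law to a centred Gaussian [2], whose variance we denote by $\Sigma^2(X)\ge0$. The next proposition adapts known arguments about finitary codes [8, 15, 19]. Its last assertion is modelled on the theorem of Harvey and Peres [8].

**Proposition 3.1.** *If there is a symmetric code from $X$ to $Y$, then $h(Y)\le h(X)$ and $\mathscr H(Y)\le\mathscr H(X)$. If moreover the potentials are Hölder, $\mathscr H(Y)=\mathscr H(X)$ and $\int R^{1/2}d\mu<\infty$, then $\Sigma^2(Y)=\Sigma^2(X)$.*

**Proof.** The entropy inequality holds for every measurable factor. Let $D_n(x)$ count the sites $t\in[1,n]$ with $R(\sigma^tx)>\min(t-1,n-t)$. Then

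$$\int D_n\,d\mu\le2\int\min(R,n)\,d\mu=o(n).$$

Let $F(x)$ be the minimum of $\dot{\mathbf S}_n^Y(\Phi x')$ over $x'\in X_0\cap[x_1^n]$. For these $x'$, the points $\Phi x'$ and $\Phi x$ differ at no more than $D_n(x)$ sites of $[1,n]$. By (4) and summability of the variations, $F\ge\dot{\mathbf S}_n^Y\circ\Phi-C(D_n+1)$.

Since $F$ depends only on $x_1^n$, and since $\mu^r(X_0)=1$ and $\Phi_*\mu^r=\nu^r$, we have

$$\int e^{F-\dot{\mathbf S}_n^X}d\mu=\int e^F\,d\mu^r\le\int e^{\dot{\mathbf S}_n^Y}d\nu^r=1.$$

Markov's inequality gives, for every $n\ge1$ and $s>0$,

$$\mu\left\{\dot{\mathbf S}_n^Y\circ\Phi>\dot{\mathbf S}_n^X+C(D_n+1)+s\right\}\le e^{-s}.\tag{6}$$

Taking $s=\log n$ and dividing by $n$ proves $\mathscr H(Y)\le\mathscr H(X)$.

Under the additional assumptions, dominated convergence gives $\int D_n\,d\mu=o(\sqrt n)$. Then (6) shows that one centred Gaussian stochastically dominates the other, which forces their variances to agree. □

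## 4. Classification by entropy and entropy production

We can now state our main results. Sources are as defined in section 2.2. Their alphabets and involutions may differ.

**Theorem 4.1.** *There is a symmetric isomorphism between two sources $X$ and $Y$ if and only if*

$$h(X)=h(Y)\quad\text{and}\quad\mathscr H(X)=\mathscr H(Y).$$

**Theorem 4.2.** *There is a symmetric code from a source $X$ to a source $Y$ if and only if*

$$h(X)\ge h(Y)\quad\text{and}\quad\mathscr H(X)\ge\mathscr H(Y).$$

**Corollary 4.1.** *Let $F$ be a real function of sources. Suppose that $F$ is additive under products, does not increase under symmetric codes, and vanishes for the fair coin with the trivial involution. Then $F=c\mathscr H$ for a constant $c\ge0$.*

**Corollary 4.2.** *Every source is symmetrically isomorphic to a stationary random walk with independent identically distributed steps on some $\mathbb Z/m\mathbb Z$, with the trivial involution. If the source is irreversible, the walk can be chosen with arbitrarily large $\Sigma^2$.*

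**Remark 4.1.** In the setting of [14], let $\tau_n$ be the return time of $x_1^n$ and $\tau_n^r$ the hitting time of its reversal. Almost surely, $n^{-1}\log\tau_n\to h$ by [18], and $n^{-1}\log(\tau_n^r/\tau_n)\to\mathscr H$ by [3]. These two limits therefore determine the isomorphism class. In contrast, corollary 4.2 shows that the fluctuations of the entropy production are not invariant. Together with proposition 3.1, it shows that both theorems become false if $\int R^{1/2}d\mu<\infty$ is required.

Necessity in both theorems is proposition 3.1. The rest of the paper constructs the codes.

### 4.1. Markers

The first lemma provides a starting point that uses little entropy and little entropy production.

**Lemma 4.1.** *For every source $X$ and $\varepsilon>0$, there is a splicing factor map onto a source $U$ with $h(U)+\mathscr H(U)<\varepsilon$.*

**Proof.** Let $m$ be large and odd, and put $k=\lfloor m/10\rfloor$. Choose a word $\omega$ of length $m$ such that the subwords of length $k$ of $\omega$ and $\theta\omega$, at all positions, are pairwise distinct. Such a word exists. Indeed, each possible coincidence makes $\lfloor k/2\rfloor$ consecutive letters a function of the preceding ones. By (2) this has exponentially small probability, and there are only $O(m^2)$ possible coincidences.

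Call $\omega$ and $\theta\omega$ *markers*. Let $u_t$ be $1$ or $-1$ if, respectively, $\omega$ or $\theta\omega$ is centred at $t$, and let $u_t=0$ otherwise. This defines a factor map $X\to U$, with involution $u_t\mapsto-u_t$.

We show that it is splicing with $L=5m$. Let $x,x'$ have the same image on $[-L,L]$. If a marker is centred in this interval, pass from $x$ to $x'$ at its centre.

Otherwise, choose $t\in[-4m,-3m]$ such that no marker prefix of length at least $3k$ ends at $t$ in $x$. If $t=-3m$ fails, take the position of the $k$th letter of an offending prefix. This works, because the first $k$ letters of a marker occur at no later position in a marker. Choose $t'\in[3m,4m]$ symmetrically for $x'$ and marker suffixes.

Join $x_{(-\infty,t]}$ to $x'_{[t',\infty)}$ through a stretch of a fixed periodic point, using two connecting words of length bounded independently of $m$. A marker meeting $(t,t')$ would contain fewer than $3k$ letters of $x$ or $x'$, boundedly many connecting letters, and fewer than $2k$ periodic letters. This is impossible for large $m$. The map is thus splicing, and $U$ is a source by lemma 2.2 and (D2). Write $\kappa$ for its measure.

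Fix $u\in U$ and divide $[1,lm^2]$ into intervals $I_1,\dots,I_l$ of length $m^2$. For each $j$ take any point whose image agrees with $u$ on $I_j$. These points can all be spliced into one lift of $u$, retaining their letters on $I_j$ except within $11m$ sites of its ends. Summing over the retained words and using (2) gives

$$\kappa^r[u_1^{lm^2}]\ge e^{-Cml}\prod_{j=1}^l\kappa^r[u_{I_j}],$$

where $C$ depends only on $X$. By (5),

$$h(U)+\mathscr H(U)\le\frac Cm+\int-\frac1{m^2}\log\kappa^r[u_1^{m^2}]\,d\kappa.$$

The integrand is bounded uniformly in $m$, by (2). The zero word of length $m^2$ has probability tending to one under both $\kappa$ and $\kappa^r$. Hence the right side tends to zero. □

The second lemma is a version of Krieger's marker lemma [11] that includes reflections.

**Lemma 4.2.** *Let $U$ be a source with measure $\kappa$, let $n\ge1$, and put $\Gamma=\{\sigma^t,\sigma^t\theta:|t|\le6n\}$. There is a clopen set $B$ such that $\kappa(\Gamma B)\ge1/2$ and $gB\cap B=\varnothing$ for all $g\in\Gamma\setminus\{\mathrm{id}\}$.*

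**Proof.** Periodic points form a null set. So do the fixed points of $\sigma^t\theta$: by Poincaré recurrence, almost every such point has two centres of symmetry and is therefore periodic. We can thus cover a set of measure at least $1/2$ by finitely many cylinders $C_1,\dots,C_l$, each disjoint from its images under $\Gamma\setminus\{\mathrm{id}\}$. Set $B_0=\varnothing$ and $B_j=B_{j-1}\cup(C_j\setminus\Gamma B_{j-1})$. Since $\Gamma^{-1}=\Gamma$, the set $B=B_l$ works. □

### 4.2. Partial joinings

A *partial joining* of $X$ and $Y$ consists of sources $U,V,W$ and splicing factor maps $u:X\to U$ and $v:Y\to V$. We require that $W\subset U\times V$ and that both projections of $W$ be splicing factor maps of sources. Put

$$S(W)=\{(x,y):(u(x),v(y))\in W\}.$$

This set is closed and invariant under $\sigma$ and $\theta$. It supports a coupling of $\mu$ and $\nu$: draw a point of $W$, and then draw $x$ and $y$ from their conditional laws given their images.

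The following proposition is the inductive step. We write $\zeta_+=\max(\zeta,0)$.

**Proposition 4.1.** *Let $(U,V,W)$ be a partial joining, and put*

$$\gamma=h(X)-h(W),\qquad\zeta=\mathscr H(X)-\mathscr H(W).$$

*Assume $\gamma>0$. For every $\varepsilon>0$ there are a partial joining $(U',V,W')$ and a clopen set $E\subset X$ with the following properties.*

*(i) The letter $u(x)_0$ is a function of $u'(x)_0$, and $S(W')\subset S(W)$.*

*(ii) We have $h(W')\le h(W)+\gamma/2+\varepsilon$ and $\mathscr H(W')\le\mathscr H(W)+\zeta_+/2+\varepsilon$. If $X$ and $W$ are reversible, so is $W'$.*

*(iii) We have $\mu(E)\ge1/24$ and $\mu(E\triangle\sigma E)\le\varepsilon$. If $x\in E$ and $u'(\tilde x)_0=u'(x)_0$, then $\tilde x_0=x_0$.*

*(iv) Suppose that $\zeta>0$, or that $X$ and $W$ are reversible. Then for each $x\in E$, the letter $v(y)_0$ is the same for all $y$ with $(x,y)\in S(W')$.*

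**Proof.** Make $X\to U$ a one-block map by appending letters. Let $\kappa$ and $\eta$ be the measures of $U$ and $W$. Fix $\delta\in(0,1/20)$ with $3\delta<\gamma$, and with $3\delta<\zeta$ if $\zeta>0$. The integer $n$ will be large depending on $\delta$, and $N=2n+1$.

*Step 1: the factor $U'$.* Take $B\subset U$ from lemma 4.2. Call $t$ a *positive centre* of $u$ if $\sigma^tu\in B$, and a *negative centre* if $\sigma^tu\in\theta B$. Distinct centres are more than $6n$ apart. Time reversal reflects the centres and exchanges their signs.

A centre $t$ has the *core* $J_t=[t-n,t+n]$ and the *window* $[t-2n,t+2n]$. Every interval of length $8n+1$ contains $2n$ consecutive sites outside all windows. The density of the cores is

$$\rho=N\kappa(B\cup\theta B)\in[1/12,1/2].$$

Let $u'(x)$ equal $x$ on the cores and $u(x)$ elsewhere, the two alphabets being taken disjoint. This defines a factor $U'$ of $X$. At a centre $t$, write $\xi_t$ for the word of $u$ on the window. Write $a_t=x_{J_t}$ for $x\in X$, and $b_t=w_{J_t}$ for $w\in W$.

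For a word $\xi$ of $U$ on $[-2n,2n]$, define

$$p(a|\xi)=\mu(x_{[-n,n]}=a\mid\xi),\qquad q(b|\xi)=\eta(w_{[-n,n]}=b\mid\xi).$$

Define $p^r,q^r$ likewise from $\mu^r,\eta^r$, so that $p^r(a|\xi)=p(\theta a|\theta\xi)$.

By (D3), further conditioning outside the window changes $p$ and $q$ by factors $e^{\pm\iota_n}$, where $\iota_n\to0$. Induction over the centres and compactness give the following property.

**(F)** Given $u\in U$, any choice of words $a_t$ with $p(a_t|\xi_t)>0$ at its centres is realized by a point of $X$ above $u$. The same holds for the words $b_t$, with $q$ and $W$.

*Step 2: a rule for one core.* Call $a$ *typical* for $\xi$ if $p(a|\xi)>0$ and

$$\left|-\frac1N\log p(a|\xi)-h(X)+h(U)\right|\le\delta,\qquad\left|\frac1N\log\frac{p(a|\xi)}{p^r(a|\xi)}-\mathscr H(X)+\mathscr H(U)\right|\le\delta.$$

Define typical $b$ in the same way, using $q$ and $W$.

By (D4) and (1), these logarithms are Birkhoff sums up to an error bounded independently of $n$. By the pointwise ergodic theorem, the probability that some interval of length $N$ containing the origin carries an atypical word tends to zero. Since $\rho\ge1/12$, the probability of an atypical core word, conditional on the origin being a centre, also tends to zero.

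For typical $a$ and $b$, omitting $\xi$ from the notation,

$$\frac{p(a)}{q(b)}=e^{-N\gamma\pm2N\delta},\qquad\frac{p^r(a)}{q^r(b)}=\frac{p(a)}{q(b)}\,e^{-N\zeta\pm2N\delta}.\tag{7}$$

For each $\xi$, choose a partial map $f=f_\xi$ from typical words $a$ to typical words $b$ which is maximal subject to

$$p(f^{-1}b)\le(1-\delta)q(b)\quad\text{for all }b.\tag{8}$$

For large $n$, (7) gives $p(a)\le\delta q(b)$. By maximality, either every typical $a$ is in the domain of $f$, or every typical $b$ receives mass at least $(1-2\delta)q(b)$. Therefore, for large $n$,

$$\mathbb E_\kappa\big[\,p(\operatorname{dom}f_{\xi_0}\mid\xi_0)\ \big|\ 0\text{ is a centre}\,\big]\ge1-3\delta.\tag{9}$$

Let $f^r_\xi(a)=\theta f_{\theta\xi}(\theta a)$ be the mirror map. Combining (7) with (8) and reflecting gives

$$p\big((f^r)^{-1}b\big)\le e^{-N(\zeta-2\delta)}q(b).\tag{10}$$

This is where entropy production enters. When $\zeta>0$, the mirror map uses a negligible part of the mass of every target word.

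Write $\mathbf 1_f(a,b)$ for the indicator of $f(a)=b$. At each centre define a matrix $s(a,b)$ according to three cases.

- **(A)** If $\zeta>0$, put $s=\mathbf 1_f+\mathbf 1_{f^r}$.
- **(B)** If $X$ and $W$ are reversible, put $s=\mathbf 1_f$ at positive centres and $s=\mathbf 1_{f^r}$ at negative centres.
- **(C)** Otherwise put $s=(1-\delta)\mathbf 1_f+e^{N(\zeta-3\delta)}\mathbf 1_{f^r}$.

The *principal map* at a centre is $f$, except at negative centres in case (B), where it is $f^r$. Inequality (9) holds for the principal map. Indeed, in case (B) half of the centres are positive, the proof of (9) applies to them, and the others follow by symmetry.

In case (A), proposition 3.1 gives $\mathscr H(X)-\mathscr H(U)\ge\zeta>\delta$. Thus $p>p^r$ on the domain of $f$ and $p<p^r$ on the domain of $f^r$, so these domains are disjoint. The row sums $s(a)=\sum_bs(a,b)$ are therefore $0$ or $1$ in cases (A) and (B). In case (C) they are at most $1-\delta/2$.

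Using (8) and (10), or (8) and reversibility in case (B), we obtain

$$\sum_ap(a)s(a,b)\le(1-\delta/2)\,q(b)\quad\text{for all }b.\tag{11}$$

Call a pair $(a,b)$ with $p(a)q(b)>0$ *allowed* if $s(a,b)>0$ or $s(a)<1$. Time reversal preserves this notion. In cases (A) and (B) it preserves $s$, and in case (C) all such pairs are allowed.

Let $\alpha=e^{\pm\iota_n}p$ and $\beta=e^{\pm\iota_n}q$ be probability vectors. Put

$$\alpha^*(a)=\alpha(a)(1-s(a)),\qquad\beta^*(b)=\beta(b)-\sum_a\alpha(a)s(a,b).$$

By (11), $\beta^*\ge\delta\beta/3$ for large $n$. The vectors $\alpha^*$ and $\beta^*$ have the same total mass $m^*\in[\delta/3,1]$. Hence

$$\beta(b)K(a|b)=\alpha(a)s(a,b)+\frac{\alpha^*(a)\beta^*(b)}{m^*}\tag{12}$$

is a coupling of $\alpha$ and $\beta$, and defines a probability kernel $K$. This kernel is positive exactly on the allowed pairs, where it is at least $\delta^2\alpha(a)/6$. By (2), on these pairs

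$$e^{-C_1N}\le K(a|b)\le1,\qquad s(a,b)\frac{\alpha(a)}{\beta(b)}\le K(a|b)\le\frac{\alpha(a)}{\beta(b)}.\tag{13}$$

Here $C_1$ is independent of $\delta$ and $n$, provided $n$ is large. For fixed $\delta$ and $n$, the function $\log K(a|b)$ is Lipschitz in $(\alpha,\beta)$ on each allowed pair.

*Step 3: the subshift $W'$.* Let $W'$ consist of the points $(u',v)\in U'\times V$ such that $w=(u,v)\in W$ and $(a_t,b_t)$ is allowed at every centre. It is invariant under $\theta$. By (F) it is defined by local conditions, so it is an SFT.

By (12), every $a$ or $b$ of positive probability belongs to an allowed pair. Together with (F), this shows that $W'\to W$ and $W'\to U'$ are onto.

These two maps and $X\to U'$ are splicing. Indeed, two points with the same image on a sufficiently long interval have the same centres near its middle. Choose there $2n$ consecutive sites outside all windows. For $W'\to W$, pass from one point to the other at one of these sites. For the other two maps, splice inside these sites using $W\to U$ or $X\to U$. Every window then retains the data it had in one of the two points.

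By lemma 2.2, $W'\to V$ is splicing, and so is the map from $W'$ onto a point. Thus $W'$ is mixing. Also $U'$ is a source, by lemma 2.2 and (D2).

*Step 4: the measure on $W'$.* We apply (12) successively at the centres. We take them in random order, because the order from left to right need not preserve reversibility.

Give the sites independent uniform labels $\ell_t\in[0,1]$, and write $t'\prec t$ if $\ell_{t'}<\ell_t$. Choose $n'\ge2n$ so that $B$ depends only on $u_{[-n',n']}$. For a finite interval $\Lambda$, let $T_\Lambda$ be the set of centres $t$ with $[t-n',t+n']\subset\Lambda$. For $w'\in W'$ and $t\in T_\Lambda$, put

$$\begin{aligned}
\alpha_t^\Lambda(a)&=\mu\big(x_{J_t}=a\ \big|\ u_\Lambda,\ x_{J_{t'}}=a_{t'}\text{ for all }t'\in T_\Lambda\text{ with }t'\prec t\big),\\
\beta_t^\Lambda(b)&=\eta\big(w_{J_t}=b\ \big|\ u_\Lambda,\ w_{J_{t'}}=b_{t'}\text{ for all }t'\in T_\Lambda\text{ with }t'\prec t\big).
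\end{aligned}$$

These vectors are within factors $e^{\pm\iota_n}$ of $p(\cdot|\xi_t)$ and $q(\cdot|\xi_t)$. Let $K_t^\Lambda$ be their kernel (12), and define

$$Q_\Lambda(w')=\eta[w_\Lambda]\ \mathbb E_\ell\prod_{t\in T_\Lambda}K_t^\Lambda(a_t|b_t).\tag{14}$$

This depends only on the *record* $\big(w_\Lambda,(a_t)_{t\in T_\Lambda}\big)$. By (F), every word $w_\Lambda$ with every allowed choice of the $a_t$ occurs as a record.

We compute the marginals of $Q_\Lambda$ with the labels fixed and distinct. Summing over the $a_t$, from the last in the order to the first, gives $\eta[w_\Lambda]$. So $Q_\Lambda$ is a probability on records.

Next fix $u_\Lambda$ and the $a_t$. Summing over $w_\Lambda$ outside the cores of $T_\Lambda$ replaces $\eta[w_\Lambda]$ by $\kappa[u_\Lambda]\prod_t\beta_t^\Lambda(b_t)$. Now sum over the $b_t$ from last to first. Each sum produces $\alpha_t^\Lambda(a_t)$, which depends on none of the $b_{t'}$. The result is

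$$\kappa[u_\Lambda]\prod_{t\in T_\Lambda}\alpha_t^\Lambda(a_t)=\mu\big(u_\Lambda,\ x_{J_t}=a_t\text{ for all }t\in T_\Lambda\big).\tag{15}$$

We now pass to infinite volume, with constants that may depend on $n$. The conditions defining $\alpha_t^\Lambda$ and $\beta_t^\Lambda$ are patterns with $M=8n+1$. By (D3), discarding the conditions farther than $r$ from $t$ changes these vectors by an amount that is rapid in $r$, uniformly in the labels and in $\Lambda$.

Consequently, when the origin is a centre, $\log K_0^\Lambda(a_0|b_0)$ has a limit $\chi(w',\ell)$ as $\Lambda\uparrow\mathbb Z$. Put $\chi=0$ otherwise. The function $\chi$ is bounded and has rapid variations. The difference between $\log K_t^\Lambda(a_t|b_t)$ and $\chi\circ\sigma^t$ is rapid in the distance from $t$ to $\Lambda^c$, so these differences have a bounded sum. Only boundedly many centres in $\Lambda$ lie outside $T_\Lambda$. With $\varphi_W$ the potential of $\eta$, it follows that

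$$Q_\Lambda(w')\asymp\mathbb E_\ell\exp\sum_{t\in\Lambda}(\varphi_W+\chi)\circ\sigma^t.$$

By lemma 2.1 and (D1), there are a Gibbs measure $\eta'$ on $W'$ and a real $P$ with $Q_\Lambda(w')\asymp e^{P|\Lambda|}\eta'[w'_\Lambda]$. Each record comes from boundedly many words $w'_\Lambda$, and $Q_\Lambda$ has mass one. Thus $P=0$, and

$$Q_\Lambda(w')\asymp\eta'[w'_\Lambda]\asymp\eta'(\text{the record of }w').\tag{16}$$

By (16) and the marginal computations, the images of $\eta'$ on $W$ and $U'$ are absolutely continuous with respect to the measures of these sources. These images are invariant and the latter measures are ergodic, so they coincide. Hence $(U',V,W')$ is a partial joining, and (i) holds.

In case (B), the measures $\mu$ and $\eta$, the rule $s$ and the law of the labels are all invariant under reversal. So $Q_\Lambda(\theta w')=Q_\Lambda(w')$ for symmetric $\Lambda$. By (16) and ergodicity, $\eta'$ is reversible.

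*Step 5: the entropy and entropy production of $W'$.* Call a centre *successful* if its principal map sends $a_t$ to $b_t$.

Under $Q_\Lambda$, given $u_\Lambda$ and the labels, the pairs $(a_t,b_t)$ are drawn successively from the couplings (12). The conditional probability of success is at least $(1-\delta)e^{-\iota_n}$ times the $p$-mass of the domain of the principal map. Apply the ergodic theorem to $u$, use (9), and apply Chebyshev's inequality to the bounded martingale differences. With $Q_\Lambda$-probability tending to one as $\Lambda\uparrow\mathbb Z$, there are $(\rho/N+o(1))|\Lambda|$ centres, and a fraction at least $1-5\delta$ of them are successful. By (16), the same holds under $\eta'$.

At a successful centre, (7) and (13) give $K_t^\Lambda=e^{-N\gamma\pm3N\delta}$. At any other centre, $e^{-C_1N}\le K_t^\Lambda\le1$. These bounds hold for all labels. From (5), (14) and (16) we obtain

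$$h(W')=h(W)+\rho\gamma+O(\delta),\tag{17}$$

with an implied constant independent of $n$ and $\delta$.

In cases (A) and (C), take $\Lambda$ symmetric and evaluate (14) at $\theta w'$. A successful centre of $w'$ is reflected to a centre at which $f^r$ sends $\theta a_t$ to $\theta b_t$. By (7) and (13), the kernel there is at least

$$\min\{1,e^{N(\zeta-3\delta)}\}\,e^{-2\iota_n}\,\frac{p^r(a_t|\xi_t)}{q^r(b_t|\xi_t)}\ \ge\ e^{-N(\gamma+\zeta_++8\delta)}.$$

At the remaining centres it is at least $e^{-C_1N}$. The second limit in (5) now gives

$$h(W')+\mathscr H(W')\le h(W)+\mathscr H(W)+\rho(\gamma+\zeta_+)+O(\delta).$$

Subtract (17), recall that $\rho\le1/2$, and take $\delta$ small. This proves (ii) in cases (A) and (C). In case (B), property (ii) follows from (17) and $\mathscr H(W')=0$.

*Step 6: the set $E$.* Let $E$ be the set of $x$ for which the origin lies in a core whose word belongs to the domain of the principal map. By (9),

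$$\mu(E)\ge\rho\,e^{-\iota_n}(1-3\delta)\ge1/24.$$

Along an orbit, membership of $E$ changes only at the ends of cores. Thus $\mu(E\triangle\sigma E)\le2/(6n+1)\le\varepsilon$ for large $n$. Since $u'$ displays $x$ on the cores, (iii) follows.

In cases (A) and (B), a word $a$ in the domain of the principal map has $s(a)=1$, and its image is its only allowed partner. So $x$ determines $w$ on that core, which proves (iv). □

### 4.3. Proofs of the main results

**Proof of theorems 4.1 and 4.2.** Assume that $h(X)\ge h(Y)$ and $\mathscr H(X)\ge\mathscr H(Y)$. If $h(X)>h(Y)$, multiply $Y$ by a Bernoulli source with entropy $h(X)-h(Y)$ and the trivial involution. This leaves $\mathscr H(Y)$ unchanged, and the extra factor can be projected away at the end. We may therefore assume $h(X)=h(Y)=h$.

Call a partial joining *good* if $h(W)<h$ and

- $\mathscr H(W)<\mathscr H(X)$, when $X$ is irreversible;
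- $W$ is reversible, when $X$ is reversible.

In the second case $Y$ is reversible as well. Lemma 4.1 gives a good partial joining with $W=U\times V$ and the product measure. Its projections are splicing because $U$ and $V$ are mixing SFTs.

Apply proposition 4.1 to $X$ at odd steps, and with the roles of $X$ and $Y$ exchanged at even steps. Since $\mathscr H(Y)\le\mathscr H(X)$, property (ii) preserves goodness if the errors $\varepsilon_k\to0$ are chosen small enough. We obtain good partial joinings $(U_k,V_k,W_k)$ and sets $E_k$, which lie in $X$ for odd $k$ and in $Y$ for even $k$. Property (iv) applies at every odd step. If $\mathscr H(X)=\mathscr H(Y)$, it applies at every even step too.

The decreasing intersection $S=\bigcap_kS(W_k)$ is closed and invariant under $\sigma$ and $\theta$. By weak compactness it supports a coupling $\lambda$ of $\mu$ and $\nu$.

Almost every $x$ belongs to infinitely many $E_k$ with $k$ odd. Indeed, by (iii), any weak $L^2$ limit point of their indicators is invariant, and hence is a constant at least $1/24$. A set disjoint from all these $E_k$ beyond some index must then be null. The same holds for $y$ and even $k$.

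Thus for $\lambda$-almost every $(x,y)$ there are an even $k$ and an odd $l>k$ with $y\in E_k$ and $x\in E_l$. Suppose that $(x,\tilde y)\in S$. By (iv), $v_l(\tilde y)_0=v_l(y)_0$. By (i), $v_k(\tilde y)_0=v_k(y)_0$. By (iii), $\tilde y_0=y_0$. Since $S$ and $\mu$ are shift invariant, the fibre of $S$ above $\mu$-almost every $x$ is a single point.

Let $X_1$ be the set of $x$ whose fibre is a single point, and call that point $\Phi x$. Since $S$ is compact, $X_1$ is Borel and $\Phi$ is continuous on it. The symmetries of $S$ show that $X_1$ is invariant and that $\Phi$ commutes with $\sigma$ and $\theta$. Since $\lambda$ is carried by the graph of $\Phi$, we have $\Phi_*\mu=\nu$. This proves theorem 4.2.

If $\mathscr H(X)=\mathscr H(Y)$, the same argument gives a symmetric code $\Psi:Y_1\to X$ from the same set $S$. The restrictions of $\Phi$ to $X_1\cap\Phi^{-1}Y_1$ and of $\Psi$ to $Y_1\cap\Psi^{-1}X_1$ are mutually inverse. This proves theorem 4.1. □

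**Proof of corollary 4.1.** We use a comparison argument of the kind familiar in axiomatic thermodynamics [12]. Suppose that $k\mathscr H(X)\ge l\mathscr H(Y)$ for positive integers $k,l$. By theorem 4.2, the product of $X^k$ with sufficiently many fair coins can be coded into $Y^l$. Hence $kF(X)\ge lF(Y)$.

Taking $Y$ to be the coin shows that $F\ge0$. If $\mathscr H(X)>0$, let $k/l$ decrease to $\mathscr H(Y)/\mathscr H(X)$. This gives

$$F(Y)\le\frac{F(X)}{\mathscr H(X)}\,\mathscr H(Y).$$

So $F$ vanishes on reversible sources. Exchanging $X$ and $Y$ shows that $F/\mathscr H$ is constant on irreversible ones. □

**Proof of corollary 4.2.** A stationary walk on $\mathbb Z/m\mathbb Z$ with a strictly positive step law $p$ is a source, with

$$h=-\sum_jp(j)\log p(j),\qquad\mathscr H=\sum_jp(j)\log\frac{p(j)}{p(-j)}.$$

Take $m\ge5$, $\varepsilon\in(0,1)$ and $b\ge0$, and put $p(\pm1)=\varepsilon/(1+e^{\mp b})$. Distribute the remaining mass symmetrically over the other residues. Then $\mathscr H=\varepsilon b\tanh(b/2)$, so for each $\varepsilon$ a choice of $b$ gives any prescribed $\mathscr H\ge0$.

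Interpolate the remaining mass between the point mass at zero and the uniform law on the residues other than $\pm1$. The entropy varies continuously, from a value that tends to zero with $\varepsilon$ to at least $(1-\varepsilon)\log(m-2)$. For small $\varepsilon$ and large $m$, any prescribed $h>0$ is thus attained by a strictly positive $p$, and theorem 4.1 applies. Finally,

$$\Sigma^2=\varepsilon b^2-\mathscr H^2\ge\mathscr H^2(\varepsilon^{-1}-1),$$

which is unbounded as $\varepsilon\to0$ when $\mathscr H>0$. □
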